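# Exact Limits of One-Pass Rounding for the SONET Ring Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the routing of unsplittable demands of weight at most $D$ on a possibly preloaded ring of $n$ nodes. The total traffic of each node pair is known, but the individual demands are revealed and routed one at a time. We prove that the best guarantee of a deterministic algorithm exceeds the split optimum by exactly $(D/2)\log_2 n$ when $n$ is a power of two, and we give the exact value for every $n$. If demands may also be released, the value is $(D/2)\lfloor n/2\rfloor$. For demands that are not released, we also bound the benefit of post-processing and characterize the finite sets of integer weights for which the excess stays bounded as $n$ grows.

**Keywords:** Communications. Ring loading: rounding, lower bounds. Semi-on-line algorithms.

## 1 Introduction

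The cost of a SONET ring is governed by its most loaded link. The Ring Loading Problem, introduced by Cosares and Saniee [2], asks to send each demand entirely clockwise or entirely counter-clockwise so that this load is minimum.

Dell'Amico, Labbé and Maffioli [4] solve the continuous relaxation with an algorithm, CSONET, which has a remarkable property. It takes the demands in any order and looks only at the current demand, the current loads and a matrix of cut totals, yet it always reaches the optimal split value $L$. Their heuristic HR rounds each decision to the nearer direction, and their heuristic KHR then revises $K$ of the decisions. The load of HR is at most $2L$, but it can exceed $L$ by $(D/2)\lfloor n/2\rfloor$, where $D$ is the largest weight.

With all the weights in view, Schrijver, Seymour and Winkler [9] obtain load at most $L+3D/2$. The constant was lowered to $19/14$ by Skutella [10], to $13/10$ by Däubel [3] and to $5/4$ by Unda [12], who also reports a lower bound of $9/8$. We ask whether a guarantee $L+O(D)$ can be obtained in the manner of CSONET, that is, in one pass and from the totals alone. Knowledge of totals was studied for two machines by Kellerer et al. [8], and on-line ring routing without such knowledge by Havill and Hutson [5]. For our question we know of no earlier lower bound that grows with $n$, and of no additive guarantee that is sublinear in $n$.

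The answer is negative, and the loss can be computed exactly. Section 2 formulates the problem and analyzes simple rounding. Section 3 proves a logarithmic lower bound, and shows that simple rounding is the best deterministic rule if demands may be released. Section 4 gives an algorithm that meets the logarithmic bound for every $n$. Section 5 shows that an excess of $O(D)$ requires $\Omega(n)$ final revisions, or a search that keeps $2^{\Omega(n)}$ partial routings. Section 6 treats weights taken from a known finite set.

## 2 Formulation and simple rounding

The ring has nodes $1,\dots,n$, with $n\ge3$, and we put $k=\lfloor n/2\rfloor$. Edge $\ell$ joins nodes $\ell$ and $\ell+1$ (mod $n$) and, as in [4], carries a preload $t_\ell\ge0$. A demand consists of a pair $p$ of distinct nodes and a rational weight in $(0,D]$. Let $T_p$ be the total weight of the demands of pair $p$. The optimal split value $L$ depends only on $t$ and $T$. The *excess* of a routing is its maximum load minus $L$.

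A *one-pass algorithm* is given $n$, $D$, $t$ and $T$. It then receives the demands one by one, and must route each of them, unsplit and irrevocably, before seeing the next. Its *worst-case excess* is the supremum of the excess over all inputs with the given $n$ and $D$.

This is the information that CSONET uses. Its matrix holds the total weight $a_{r,s}$ of the demands separated by the removal of edges $r$ and $s$. The matrix is equivalent to $T$, since with $a_{r,r}=0$ we have
$$2T_{\{i,j\}}=a_{i-1,j-1}+a_{i,j}-a_{i-1,j}-a_{i,j-1}.$$
Thus CSONET, with each variable rounded by HR as soon as it is computed, is a one-pass algorithm.

In the variant *with releases*, demands may also leave the ring. The demands of pair $p$ that are present must total at most $T_p$ at all times, and the excess is measured at the worst moment. There are no releases unless we say so.

We use the following result of [9].

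**(R)** *Any split routing of demands of weight at most $D$ can be made unsplit, by rerouting only the split demands, so that no edge load grows by more than $3D/2$.*

In particular, without releases, our lower bounds on the excess remain valid with respect to the unsplit optimum after subtracting $3D/2$.

Let $\lambda$ be the function on $[1,\infty)$ with $\lambda(2^j)=j$ for $j=0,1,\dots$ that is linear between consecutive powers of two. It is increasing and concave, and $\lambda(2x)=\lambda(x)+1$. Hence
$$2\lambda(a+b)-\lambda(a)-\lambda(b)\ge2\qquad(a,b\ge1).\tag{1}$$
Equality holds for integers with $|a-b|\le1$, since $\lambda$ is linear between consecutive integers.

Two pairs *cross* if their four nodes are distinct and alternate around the ring. The next lemma is also from [9].

**Lemma 2.1** *There is an optimal split routing of $T$ in which any two split pairs cross.*

**Proof.** Two pairs that do not cross have edge-disjoint paths. If both pairs are split, move equal amounts of traffic onto these two paths until one of the pairs is unsplit. No load increases, and the number of split pairs decreases. $\square$

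We fix such a routing and call it the *plan*. Demands of an unsplit pair will always follow the planned path. Let there be $q\le k$ split pairs, with end nodes $v_1,\dots,v_{2q}$ in clockwise order and indices taken modulo $2q$. Then $v_j$ is paired with $v_{j+q}$.

*Arc* $j$ is the clockwise path from $v_j$ to $v_{j+1}$, and $P_j$ is the path formed by arcs $j,\dots,j+q-1$. The vector $\sigma_j$ has entry $+1$ on the arcs of $P_j$ and $-1$ on the others. The *reserve* $r_j$ is the traffic of the pair $\{v_j,v_{j+q}\}$ planned on $P_j$, minus its traffic currently routed there.

*Simple rounding* sends each demand of a split pair along the path with the larger reserve. Like HR, it picks a direction that could take at least half of the demand.

**Theorem 2.2** *Simple rounding has excess at most $kD/2$, even with releases.*

**Proof.** When a demand of weight $w$ arrives, the two reserves of its pair add up to at least $w$. The larger one is at least $w/2$, so no reserve ever falls below $-D/2$. Every edge lies on exactly one path of each of the $q$ split pairs. $\square$

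HR can have an excess of this size. Take $n=2k$, no preloads, and one demand of weight $D$ from $i$ to $i+k$ for each $i\le k$. The only optimal split routing halves every demand, and HR then sends them all through edge $k$.

## 3 Lower bounds

We scale the weights so that $D=1$, and describe the instances for $n=2k$. For odd $n$ it suffices to subdivide one edge and give both halves its preload.

Let $1/\varepsilon\ge20$ be an even integer, and put $H=\varepsilon^{-2}$ and $Q=k\varepsilon^{-3}$. For $i=1,\dots,k$, *pair* $i$ is $\{i,i+k\}$ and has total traffic $Q$. No other pair has traffic. We use the notation of Section 2 with $q=k$ and $v_j=j$, so that arcs are edges.

Fix $\theta\in\{\varepsilon,1/2\}$ and consider the split routing in which each pair $i$ sends $\theta Q$ along $P_i$. Choose the smallest preloads that make all its loads equal. For $\theta=1/2$ the preloads are zero. The sum of the loads of two opposite edges is the same in every routing, so the common load is $L$.

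If pair $i$ sends $\theta Q+e_i$ along $P_i$, then edge $\ell$ has load $L+y_\ell$, where $y=\sum_{i=1}^k e_i\sigma_i$. We have
$$y_{\ell+k}=-y_\ell,\qquad y_i-y_{i-1}=2e_i\quad(2\le i\le k),\qquad y_1+y_k=2e_1.\tag{2}$$
The excess is therefore $Y=\max_{\ell\le k}|y_\ell|$.

Each pair will be presented as $N$ consecutive demands of weight $Q/N$. The integer $N$ is taken from one of the $k$ *windows*
$$\{Q+(j-1)H+1,\dots,Q+jH\},\qquad j=1,\dots,k.$$
All weights then lie in $[1-\varepsilon,1]$.

For $|c|\le k$, let $d(c,N)\le1/2$ be the distance from $\theta Q+c$ to the nearest multiple of $Q/N$. For $|c|>k$ put $d(c,N)=1/2$. However the $N$ demands of pair $i$ are routed, we have
$$|e_i-c|\ge d(c,N)\qquad\text{if }|c|\le k.\tag{3}$$

**Lemma 3.1** *Fix a real number $c$ and a window.*

*(a) If $\theta=\varepsilon$, some $N$ in the window has $d(c,N)\ge1/2-2\varepsilon$.*

*(b) If $\theta=1/2$, the average of $d(c,N)$ over the window is at least $1/4-\varepsilon$.*

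**Proof.** We may assume $|c|\le k$. Let $\varphi=\theta+c/Q$, so that $|\varphi-\theta|\le\varepsilon^3$. Writing $\langle x\rangle$ for the distance from $x$ to the nearest integer, we have
$$d(c,N)=(Q/N)\langle N\varphi\rangle\ge(1-\varepsilon)\langle N\varphi\rangle.$$

In case (a) the numbers $N\varphi$ advance in steps of at most $2\varepsilon$ over a length $(H-1)\varphi\ge1$. One of them is within $\varepsilon$ of a point of $\mathbb Z+1/2$, and the claim follows.

In case (b) we have $\langle N\varphi\rangle+\langle(N+1)\varphi\rangle\ge\langle\varphi\rangle\ge1/2-\varepsilon^3$. Since $H$ is even, the average of $d(c,N)$ is at least $(1-\varepsilon)(1/4-\varepsilon^3/2)\ge1/4-\varepsilon$. $\square$

Thus an algorithm can be made to miss any prescribed value of $e_i$. We now order the pairs so that these errors cannot compensate one another.

**Theorem 3.2** *Every deterministic one-pass algorithm has worst-case excess at least $(D/2)(1+\lambda(k))$. Every randomized one has worst-case expected excess at least $(D/4)(1+\lambda(k))$, even on inputs that are fixed in advance and have no preloads. Both bounds hold even if the weights arrive in nonincreasing order and are arbitrarily close to $D$.*

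**Proof.** A *segment* is a set of edges $B=\{a,\dots,b\}\subseteq\{1,\dots,k\}$, and its *inner pairs* are $a+1,\dots,b$. Let $\mu(B)$ and $\rho(B)$ be the center and the radius of the smallest interval containing the final values $y_\ell$, $\ell\in B$. Clearly $\rho(B)\le Y$. By (2), the radius and the numbers $y_\ell-\mu(B)$, $\ell\in B$, are determined as soon as the inner pairs have been routed.

Let segment $B'$ end with edge $i-1$ and segment $B''$ begin with edge $i$. We say that pair $i$ *joins* them, and put
$$c_i=\tfrac12\big[(y_i-\mu(B''))-(y_{i-1}-\mu(B'))\big].$$
This number depends only on the routing of the inner pairs of $B'$ and $B''$, and $|c_i|\le Y$. By (2) we have $\mu(B'')-\mu(B')=2(e_i-c_i)$, and so
$$\rho(B'\cup B'')\ge\tfrac12\big(\rho(B')+\rho(B'')\big)+|e_i-c_i|.\tag{4}$$

For $B=\{1,\dots,k\}$ put $c_1=(y_1+y_k)/2-\mu(B)$. This depends only on the routing of pairs $2,\dots,k$, and $|c_1|\le Y$. By (2) we have $\mu(B)=e_1-c_1$, and so
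$$Y=\rho(B)+|e_1-c_1|.\tag{5}$$

The order is defined recursively. To present the inner pairs of a segment of $s\ge2$ edges, cut it into segments of $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ edges. Present the inner pairs of each, and then the pair that joins them. We apply this to $\{1,\dots,k\}$ and present pair 1 last. The $j$-th pair presented uses the $j$-th window, so the weights are nonincreasing.

Expanding (5) by means of (4) gives $Y\ge\sum_i\gamma_i|e_i-c_i|$, with coefficients $\gamma_i\in(0,1]$ that depend only on $k$. The coefficients arising from the radius of a segment of $s$ edges have sum $g(s)$, where
$$g(1)=0,\qquad g(s)=1+\tfrac12\big(g(\lfloor s/2\rfloor)+g(\lceil s/2\rceil)\big).$$
The equality case of (1) gives $g(s)=\lambda(s)$. Hence $\sum_i\gamma_i=1+\lambda(k)$.

Let $N_i$ be the number of demands of pair $i$. Then
$$Y\ge\sum_{i=1}^k\gamma_i\,d(c_i,N_i).\tag{6}$$
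Indeed, if $Y\le k$, then every $|c_i|\le k$ and (3) applies. If $Y>k$, the right-hand side is at most $k/2$.

Each $c_i$ is determined before pair $i$ is presented. Against a deterministic algorithm we take $\theta=\varepsilon$ and choose $N_i$ by Lemma 3.1(a). This gives $Y\ge(1/2-2\varepsilon)(1+\lambda(k))$.

Against a randomized algorithm we take $\theta=1/2$ and draw the $N_i$ independently and uniformly from their windows. Then $N_i$ is independent of $c_i$. By (6) and Lemma 3.1(b), the expected excess is at least $(1/4-\varepsilon)(1+\lambda(k))$, and so it is for some fixed choice of the $N_i$. Letting $\varepsilon\to0$ proves both bounds. $\square$

With releases, the same pair can be presented again and again. We borrow from vector balancing games [11] the device of always choosing a direction almost orthogonal to the current error.

**Theorem 3.3** *With releases, every deterministic one-pass algorithm has worst-case excess at least $kD/2$. Hence simple rounding is optimal among these algorithms.*

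**Proof.** Take $\theta=\varepsilon$ and suppose that the excess never exceeds $Y_0=(1/2-3\varepsilon)k$. Present all the pairs. Whenever all the traffic is present we have $|y_\ell|\le Y_0$, and by (2) also $|e_i|\le Y_0$.

Consider the inner products $g_i=y\cdot\sigma_i$ in $\mathbb R^{2k}$. They satisfy $g_i-g_{i+1}=4y_i$ and $g_{k+1}=-g_1$. So two consecutive terms among $g_1,\dots,g_{k+1}$ have a nonpositive product, and some $i\le k$ has $|g_i|\le2Y_0$.

Put $c=e_i-g_i/(2k)$. Then $|c|\le2Y_0\le k$, and the vector $y^\perp=y-(e_i-c)\sigma_i$ is orthogonal to $\sigma_i$. Release all the demands of pair $i$ and present the pair again, with $N$ chosen for $c$ by Lemma 3.1(a). The new vector is $y'=y^\perp+(e_i'-c)\sigma_i$. By (3),
$$\|y'\|_2^2-\|y\|_2^2=2k\big[(e_i'-c)^2-(e_i-c)^2\big]\ge2k\big[(\tfrac12-2\varepsilon)^2-(\tfrac12-3\varepsilon)^2\big].$$

The right-hand side is a positive constant. Repeating the step therefore contradicts $\|y\|_2^2\le2kY_0^2$ after finitely many steps. It remains to let $\varepsilon\to0$. $\square$

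## 4 An optimal one-pass algorithm

Our algorithm modifies the plan so that reserves never become negative. To *transfer* $\eta$ to $P_j$ means to increase $r_j$ by $\eta$ and decrease $r_{j+q}$ by $\eta$. In this section $y_j$ denotes the change in the planned load of the edges of arc $j$ since the start. The transfer adds $\eta\sigma_j$ to $y$, so $y_{j+q}=-y_j$ at all times.

A split pair is *open* if both its reserves are positive, and *closed* otherwise. Transfers will involve open pairs only, so a closed pair stays closed. The end nodes of the open pairs divide the ring into *blocks*. The *size* $|B|\le q$ of a block is its number of arcs.

If a demand fits in neither reserve, we transfer the missing amount to the larger one. We offset this by opposite transfers in the two neighboring open pairs, which confines the change to the adjacent blocks and the blocks opposite them. The adjacent blocks are about to merge, and each of them absorbs a share that depends on how much its size grows. The paired transfers resemble pipage rounding [1], and the accounting resembles that of union by size.

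**Algorithm SHIFT** (for a demand of weight $w$ of a split pair)

```
begin
  let P_i be the path of the pair with the larger reserve;  α := 0;  β := 0;
  while r_i < w do
    if no other pair is open then
      transfer w − r_i to P_i;                            (direct transfer)
    else
      let v_{i+a} and v_{i−b} be the first end nodes of open pairs
        after and before v_i;
      Δ⁺ := (w/4)(λ(a+b) − λ(a)) − α;
      Δ⁻ := (w/4)(λ(a+b) − λ(b)) − β;
      if Δ⁺ > 0 then                                      (forward move)
        j := i+a;  η := min(Δ⁺, r_j, w − r_i);  α := α + η;
      else                                                (backward move)
        j := i−b;  η := min(Δ⁻, r_j, w − r_i);  β := β + η;
      endif
      transfer η to P_i;  transfer η to P_{j+q};
    endif
  endwhile
  route the demand on P_i;  r_i := r_i − w;
end.
```

**Theorem 4.1** *Algorithm SHIFT has excess at most $(D/2)(1+\lambda(k))$. Hence, for every $n\ge3$, this is the smallest worst-case excess of a deterministic one-pass algorithm.*

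**Proof.** We may assume $q\ge1$. We first check that the loop is well defined and ends.

The sum $r_i+r_{i+q}$ is the traffic of the pair not yet routed, so it is at least $w$. Hence $r_i\ge w/2$ initially, and the current pair is open at the start of every iteration. Since $\alpha+\beta$ is the amount transferred to $P_i$ so far, we have $\alpha+\beta<w/2$ at the start of every move. By (1),
$$\Delta^++\Delta^-\ge w/2-\alpha-\beta>0.\tag{7}$$
Thus $\eta>0$. No reserve becomes negative, because $\eta\le r_j$ and $w-r_i\le r_{i+q}$.

A move that neither ends the loop nor closes a pair leaves $a$ and $b$ unchanged, and brings $\Delta^+$ or $\Delta^-$ to zero. By (7) it cannot be a backward move, and if it is a forward move the next one is backward. So at least every second iteration ends the loop or closes a pair.

We now prove by induction that, between two demands and as long as some pair is open,
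$$|y_j|\le\frac D2\,\lambda(|B|)\qquad\text{for every block }B\text{ and every arc }j\in B.\tag{8}$$
Initially $y=0$. Blocks can only merge, so (8) is preserved on every arc whose value does not change.

Consider a move, and let $B^+=\{i,\dots,i+a-1\}$ and $B^-=\{i-b,\dots,i-1\}$. Since another pair is open, $a<q$. The node $v_{i+a-q}$ also belongs to an open pair, so $a+b\le q$. Hence $B^+$, $B^-$ and their two opposite blocks are pairwise disjoint.

A forward move adds $\eta(\sigma_i-\sigma_{i+a})$ to $y$. This vector is $2\eta$ on $B^+$, $-2\eta$ on the opposite block, and zero elsewhere. Similarly, a backward move changes only $B^-$ and its opposite, by $\mp2\eta$.

The sets $B^+$ and $B^-$ can only grow during the loop. When the demand arrived, each arc of $B^+$ was therefore in a block of size at most $a$. Since then its value has been changed only by forward moves, by at most $2\alpha$ in total. Just after a forward move the choice of $\eta$ gives $2\alpha\le(w/2)(\lambda(a+b)-\lambda(a))$. So on $B^+$ and its opposite,
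$$|y_j|\le\frac D2\lambda(a)+2\alpha\le\frac D2\lambda(a+b).\tag{9}$$
In the same way, just after a backward move, $|y_j|\le(D/2)\lambda(a+b)$ on $B^-$ and its opposite.

If the loop is entered, it ends with $r_i=w$, and routing the demand closes the current pair. Suppose that some pair is still open. Then no direct transfer was made, and for every move the set $B^-\cup B^+$ now lies in one block, of size at least $a+b$. The same holds for the opposite set. Applying (9) to the last move that changed a given arc proves (8).

Finally, consider the demand during which the last open pair is closed. By (8) and (9), the moves leave $|y_j|\le(D/2)\lambda(q)$ on every arc. They are followed by at most one direct transfer, of at most $w/2$, and afterwards $y$ never changes. So $|y_j|\le(D/2)(1+\lambda(q))$ at all times. Since reserves are nonnegative, actual loads never exceed planned loads. This proves the bound, and Theorem 3.2 shows that it is best possible. $\square$

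For $n=20$ and $n=100$, the extreme ring sizes tested in [4], the optimal excess is $2.125D$ and about $3.28D$. With releases it is $5D$ and $25D$.

### 4.1 Complexity and implementation

The plan is obtained in polynomial time by applying CSONET to the totals $T_p$ and uncrossing as in Lemma 2.1. We keep the end nodes of the open pairs in a circular doubly linked list and tabulate $\lambda(1),\dots,\lambda(q)$. Each iteration of the loop then takes $O(1)$ arithmetic operations.

Every demand that enters the loop closes its own pair, and at least every second iteration ends the loop or closes a pair. So there are $O(n)$ iterations in the whole run. Given the plan, $m$ demands are routed in $O(m+n)$ operations. The algorithm does not need to know $D$.

## 5 Post-processing and partial enumeration

Heuristic KHR can be viewed as a one-pass algorithm that reverses at most $K$ demands after the last arrival. We show that, however these demands are chosen, their effect is essentially to replace $k$ by $k/(K+1)$.

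**Theorem 5.1** *Let $0\le K<k$ and $s=k/(K+1)$. Among deterministic one-pass algorithms that may reverse $K$ demands at the end, the smallest worst-case excess lies between $(D/2)\lambda(\lfloor s\rfloor)$ and $(D/2)(\lambda(s)+6)$.*

**Proof.** For the lower bound take $D=1$, $\theta=\varepsilon$, and $K+1$ disjoint segments of $\lfloor s\rfloor$ edges. Present the inner pairs of each segment as in Theorem 3.2, and then the remaining pairs. For some segment $B$, no demand of an inner pair is reversed. By (3) and (4), the final routing has either $Y>k$ or
$$Y\ge\rho(B)\ge(1/2-2\varepsilon)\lambda(\lfloor s\rfloor).$$

For the upper bound run SHIFT with $\lambda$ replaced by $\bar\lambda(x)=\min\{\lambda(x),\lambda(s)+2\}$, and with one more rule. If an iteration finds $a\ge s$ and $b\ge s$, leave the loop and *mark* the demand. Route it arbitrarily, but account for it as if $r_i$ units were sent on $P_i$ and $w-r_i$ units on $P_{i+q}$. This closes its pair without changing $y$.

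Inequality (1) holds for $\bar\lambda$ whenever $\min\{a,b\}<s$. This is clear if $\bar\lambda(a+b)=\lambda(a+b)$. Otherwise $\bar\lambda(a+b)=\lambda(s)+2$, while one of $\bar\lambda(a),\bar\lambda(b)$ is at most $\lambda(s)$. The proof of Theorem 4.1 therefore applies and gives $|y_j|\le(D/2)(\lambda(s)+3)$.

To count the marks, identify opposite arcs, so that the blocks partition $q$ arcs. Each mark merges two distinct blocks of size at least $s$. By induction, a block of size $x$ has been formed with at most $\max\{0,x/s-1\}$ such merges. Hence at most $k/s-1=K$ demands are marked. At the end we route them by (R), which adds at most $3D/2$. $\square$

KHR can also be viewed as keeping $2^K$ alternatives. A *one-pass search of width $W$* keeps, after each demand, at most $W$ partial routings, each of which extends one kept before. It selects them deterministically, from the information available to a one-pass algorithm. At the end it returns the best routing kept.

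**Theorem 5.2** *Every one-pass search of width $W$ has, on some input without preloads, excess at least*
$$\frac D{10}\Big(\log_2\frac{k}{\ln(4W)}-6\Big).$$

**Proof.** Take $D=1$, $\theta=1/2$, $\varepsilon=1/20$ and $h=\lfloor\log_2k\rfloor$. Start from the first $2^h$ edges, regarded as one-edge segments. In round $j=1,\dots,h$, present the $\nu_j=2^{h-j}$ pairs that join the current segments two by two. Present the remaining pairs last. Draw all the $N_i$ independently and uniformly from their windows.

Condition on the input before round $j$, and fix a partial routing kept at that time. It determines $c_i$ for all pairs of the round. The variables $d(c_i,N_i)$ are independent, lie in $[0,1/2]$, and have mean at least $1/5$ by Lemma 3.1(b).

By Hoeffding's inequality [6], the average of $\nu$ independent variables in $[0,1/2]$ falls below its mean by $x$ or more with probability at most $e^{-8\nu x^2}$. So the average of the $d(c_i,N_i)$ is below $1/10$ with probability at most $e^{-2\nu_j/25}$.

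Call round $j$ *large* if $\nu_j\ge13\ln(4W)$. The large rounds come first, and there are at least $\log_2(k/\ln(4W))-6$ of them. Summed over the large rounds and the partial routings kept at their start, the probabilities above total at most
$$W\sum_{i\ge0}(4W)^{-2^i}<1.$$
Fix an input for which all these averages are at least $1/10$.

The returned routing extends a kept partial routing at the start of every round. Either it has $Y>k$, or by (3) and (4) the average radius of the segments grows by at least $1/10$ in every large round. The bound follows in both cases. $\square$

Conversely, keeping both routes of every marked demand in the proof of Theorem 5.1 gives a search of width $2^K$ with excess at most $(D/2)(\lambda(k/(K+1))+6)$. So Theorem 5.2 is tight up to a constant factor and an additive $O(D)$.

## 6 Weights from a given set

Suppose now that all weights belong to a finite set $S$ of positive integers, known to the algorithm. Let $M$ be the least common multiple of $S$. The following procedure resembles Johnson's reduction for the Frobenius problem [7].

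**Procedure REDUCE**

```
while S has at least two elements do
  s := min S;  g := gcd(S \ {s});
  if g divides s then stop;
  S := (S \ {s}) ∪ {lcm(s, g)};
endwhile
```

The least common multiple of the set stays equal to $M$ and its minimum increases, so the procedure ends. We call $S$ *reducible* if it ends with the set $\{M\}$.

We will use the following observation about one step. Put $a=\operatorname{lcm}(s,g)/s$. In a multiset of current weights with total $Q$, the number $\nu$ of copies of $s$ satisfies $\nu s\equiv Q\pmod g$. Consequently,
$$Q\text{ determines }\nu\bmod a,\qquad\text{and }a\mid\nu\text{ if }g\mid Q.\tag{10}$$

**Theorem 6.1** *If $S$ is reducible, some deterministic one-pass algorithm has excess at most $3M/2$ on every ring. Otherwise every deterministic one-pass algorithm has excess at least $(1+\lambda(k))/2$ on some input with weights in $S$ and no preloads.*

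**Proof.** *Case (i): $S$ is reducible.* We claim that for each attainable total $Q$ there is a list of bins with the following property. Their sizes are at most $M$ and add up to $Q$, and any sequence of weights with total $Q$ can be packed exactly into them, one weight at a time.

We use induction on the number of steps of REDUCE. For $\{M\}$ take $Q/M$ bins of size $M$. Otherwise let $\nu_0<a$ be the residue given by (10) for the first step. Reserve a bin of size $\nu_0s<M$ for the first $\nu_0$ copies of $s$. Group the later copies into consecutive bundles of $a$. By (10), every bundle is eventually completed. When a bundle starts, treat it as a single weight $\operatorname{lcm}(s,g)$. The bundles and the other weights form a sequence over the next set, with total $Q-\nu_0s$, and the induction hypothesis applies.

Now form the bins of every pair in advance and regard them as demands. Their optimal split value is $L$, so (R) routes them with excess at most $3M/2$. Each actual demand follows its bin.

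*Case (ii): $S$ is not reducible.* Let $S^*$ be the final set and $s^*=\min S^*$. Then $s^*<M$, and the greatest common divisor of $S^*\setminus\{s^*\}$ divides $s^*$. Following a weight $w\in S$ through the replacements gives its *image* in $S^*$, which is a multiple of $w$. Every element of $S^*$ is an image.

We first show that in any multiset over $S$ with total $s^*$, every weight has image $s^*$. The number $g$ of each completed step divides all elements of all later sets, and in particular $s^*$. By (10) we can therefore bundle the multiset step by step with no remainder. The result is a multiset over $S^*$ with total $s^*$, which must be the single element $s^*$.

We next define three multisets. Choose $w$ with image $s^*$. Let $X$ and $X'$ consist of copies of $w$, with totals $M-s^*$ and $s^*$ respectively. Let $Z$ have minimum total among the multisets of weights whose images differ from $s^*$ and whose total is congruent to $s^*$ modulo $M$.

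Such multisets exist. Indeed, $s^*$ is an integer combination of $S^*\setminus\{s^*\}$, and adding multiples of $M$ makes the coefficients nonnegative. By the previous observation, the total of $Z$ is $s^*+jM$ with $j\ge1$. By minimality, no nonempty part of $Z$ has a total divisible by $M$.

Let $Q\ge(j+1)M$ be a multiple of $M$, and let $u$ be an integer with $0<u<Q$. We claim that no deterministic rule places exactly $u$ on a prescribed path for every sequence of weights with total $Q$.

Suppose that some rule does. Call the amounts still to be placed on the two paths its *deficits*. Whenever their sum is a multiple of $M$, the sequence can be completed with copies of any single weight of $S$. So both deficits are then nonnegative multiples of $M$.

Among the reachable states with deficits $(a_1M,a_2M)$, where $a_1,a_2\ge1$ and $a_1+a_2\ge j+1$, take one with $a_1+a_2$ minimum. The initial state shows that such states exist. Present $X$, and consider two continuations.

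- If $X'$ follows, the total is $M$, so all these demands go on one path. In particular $X$ goes on one path, say the first.
- If $Z$ follows, the total is $(j+1)M$. The amount placed on the second path is a multiple of $M$ formed by a part of $Z$, so it is zero. Hence $a_1\ge j+1$.

The first continuation thus reaches deficits $((a_1-1)M,a_2M)$ with $a_1-1\ge1$ and $a_1-1+a_2\ge j+1$. This contradicts minimality and proves the claim.

Finally, use the pairs and the order of Theorem 3.2, with $\theta=1/2$ and a common total $Q>2k+2$ of the above form. Relations (2), (4) and (5) do not depend on the weights. If some $|c_i|>k$, then $Y>k$ however the input is completed, and we are done.

Otherwise, when pair $i$ is due, let $u$ be an integer nearest to $Q/2+c_i$. Then $0<u<Q$, and by the claim the pair can be presented so that the amount on $P_i$ is an integer other than $u$. This gives $|e_i-c_i|\ge1/2$ for every $i$, and so $Y\ge\frac12\sum_i\gamma_i=\frac12(1+\lambda(k))$. $\square$

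With Theorem 4.1, the optimal excess for a fixed $S$ is either bounded or $\Theta(\log n)$. Every two-element set is reducible, and so is $\{6,10,15\}$. So is every divisibility chain, such as the SONET rates $\{1,3,12,48,192\}$, for which the bound is $3D/2$. No set of three or more consecutive integers is reducible. This includes $\{1,2,3\}$ and the four weight ranges tested in [4].

## 7 Some final remarks

The cut totals contain all the information needed to solve the relaxation one demand at a time. For unsplit routing they leave an unavoidable deterministic excess of $(D/2)(1+\lambda(k))$, and presorting by weight does not reduce it.

Our lower bounds concern algorithms that do not read the individual weights of later demands. They do not apply to the fixing procedure or to the subset-sum bound of [4], both of which read those weights.

For randomized algorithms, and for rings without preloads, we have only shown that the coefficient of $D\log_2n$ lies between $1/4$ and $1/2$. Its exact value in these two cases remains open.
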